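\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\wt}{\widetilde}
\newcommand{\II}{\mathbb{I}}

\begin{document}

\title{\textbf{Petz and sandwiched R\'enyi conditional mutual informations with data processing on both systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional quantum mutual information $I(A;B|C)$ is non-negative, cannot increase under channels on $A$ or on $B$, and is unchanged when $C$ is replaced by a purifying system. Berta, Seshadreesan, and Wilde asked for R\'enyi generalizations with these three properties. They gave Petz and sandwiched versions and proved data processing on one of the two systems. Recent constructions achieve data processing on both systems, but only for orders at most one. We construct a Petz family for $\alpha\in[1/2,3/2]$ and a sandwiched family for $\alpha\in[2/3,2]$ that have all three properties for all finite-dimensional states. Both families are additive and symmetric in $A$ and $B$, and they converge to $I(A;B|C)$ as $\alpha\to1$. For trivial $C$ they reduce to the doubly minimized Petz and sandwiched R\'enyi mutual informations. For $\alpha$ in the interior of these ranges, they vanish exactly on quantum Markov states. The construction interpolates between the Schatten norms of a purification across the cuts $AC|BD$ and $AD|BC$. We do not prove monotonicity in $\alpha$.
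\end{abstract}

\section{Introduction}

Can the correlations between two systems, as seen from a third, be measured on a R\'enyi scale in such a way that neither party can increase them locally? At order one the answer is given by the conditional quantum mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho ,
\end{equation}
where $H$ is the von Neumann entropy. Strong subadditivity \cite{LR73} makes this quantity non-negative and monotone under channels on $A$ and on $B$. It is also additive, and it obeys the duality $I(A;B|C)_\psi=I(A;B|D)_\psi$ for pure states $\psi_{ABCD}$. These facts underlie its use in squashed entanglement \cite{CW04} and state redistribution \cite{DY08}.

The obvious R\'enyi candidates fail. Linear combinations of R\'enyi entropies can be negative. The R\'enyi divergence from the set of quantum Markov states does not generalize $I(A;B|C)$, because the corresponding relative entropy distance can be much larger \cite{ILW08}. Berta, Seshadreesan, and Wilde \cite{BSW} therefore introduced quantities such as
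\begin{equation}\label{eq:BSW}
\frac{1}{\alpha-1}\log\Tr\left\{\rho_{ABC}^{\alpha}\,\rho_{AC}^{\frac{1-\alpha}{2}}\rho_C^{\frac{\alpha-1}{2}}\rho_{BC}^{1-\alpha}\rho_C^{\frac{\alpha-1}{2}}\rho_{AC}^{\frac{1-\alpha}{2}}\right\},
\end{equation}
along with optimized and sandwiched variants. For suitable variants they proved non-negativity, a duality relation, and monotonicity under channels on the system whose marginal sits in the middle of the product. Their monotonicity holds for $\alpha\in[0,2]$ in the Petz case, and for $\alpha\ge1/2$ and positive definite states in the sandwiched case. They left open monotonicity on both systems, as well as the convergence of their optimized sandwiched quantity as $\alpha\to1$.

Two recent works obtain monotonicity on both systems. Rubboli, Arqand, and Wilde \cite{RAW} define log-Euclidean quantities that obey data processing for $\alpha\in(0,1)$. George, Berta, and Tomamichel \cite{GBT}, whose work is the closest to ours, interpolate between the trace norm and a dual Haagerup norm. Their family is defined for $\alpha\in[1/2,1]$. It obeys data processing on both systems, duality, additivity, and monotonicity in $\alpha$, and it gives a strong converse exponent for a variant of state redistribution. It is not symmetric in $A$ and $B$. Neither work gives data processing at any order $\alpha>1$. The review \cite{RRBLT}, which appeared between the two, lists a satisfactory Petz or sandwiched conditional mutual information as an open problem.

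We give a Petz family and a sandwiched family with non-negativity, data processing on both systems, duality, and additivity, on intervals of orders that extend to both sides of one. To our knowledge, they are the first R\'enyi generalizations that converge to $I(A;B|C)$ and are proved to obey data processing on both systems at orders above one.

\section{Overview of results}

For a purification $\psi_{ABCD}$ we have
\begin{equation}
I(A;B|C)_\psi=H(AC)_\psi+H(AD)_\psi-H(C)_\psi-H(D)_\psi .
\end{equation}
The last two terms involve commuting operators. The first two are entanglement entropies across the crossing cuts $AC|BD$ and $AD|BC$, and they are the reason that \eqref{eq:BSW} needs a choice of ordering. We avoid this choice by representing both terms with a single norm. For $|\gamma|\le1/2$ and $1/p=1/2+\gamma$, let $N_\gamma$ be the midpoint, in the sense of complex interpolation, of the Schatten $p$-norms across the two cuts. We set
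\begin{align}
I_\alpha(A;B|C)&\equiv\frac2\gamma\log N_\gamma\big(\psi_C^{\gamma/2}\psi_D^{\gamma/2}\psi\big), &\gamma&=\alpha-1,\label{eq:def1}\\
\wt I_\alpha(A;B|C)&\equiv\sup_{\omega_C,\mu_D}\frac2\gamma\log N_\gamma\big(\omega_C^{\gamma/2}\mu_D^{\gamma/2}\psi\big), &\gamma&=\frac{\alpha-1}{\alpha},\label{eq:def2}
\end{align}
and $I_1\equiv\wt I_1\equiv I$. These symbols always refer to the new quantities and never to those of \cite{BSW}. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\II_\alpha$ denote either $I_\alpha$ with $\alpha\in[1/2,3/2]$ or $\wt I_\alpha$ with $\alpha\in[2/3,2]$. The following hold for all states, of any rank, on finite-dimensional systems.
\begin{enumerate}
\item \emph{Duality and symmetry.} For pure $\psi_{ABCD}$, we have $\II_\alpha(A;B|C)=\II_\alpha(A;B|D)=\II_\alpha(B;A|C)$.
\item \emph{Convergence.} $\II_\alpha(A;B|C)$ is continuous in $\alpha$. In particular, it tends to $I(A;B|C)$ as $\alpha\to1$.
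\item \emph{Data processing on both systems.} For all channels $\mathcal N_{A\to A'}$ and $\mathcal M_{B\to B'}$,
\begin{equation}
\II_\alpha(A;B|C)_\rho\ge\II_\alpha(A';B'|C)_{(\mathcal N\otimes\mathcal M)(\rho)} .
\end{equation}
Moreover, $\II_\alpha(AM;B|C)\ge\II_\alpha(A;B|CM)$.
\item \emph{Bounds.} $0\le\II_\alpha(A;B|C)\le2\log\min\{d_A,d_B\}$.
\item \emph{Trivial conditioning.} If $C$ is one-dimensional, then
\begin{equation}\label{eq:trivial}
I_\alpha(A;B|C)=\inf_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\qquad
\wt I_\alpha(A;B|C)=\inf_{\sigma_A,\tau_B}\wt D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).
\end{equation}
\item \emph{Classical conditioning.} If $\rho=\sum_xq_x\rho^x_{ABC}\otimes|x\rangle\langle x|_X$ with all $q_x>0$, and $\alpha\ne1$, then
\begin{equation}\label{eq:flag}
\II_\alpha(A;B|CX)_\rho=\frac1\kappa\log\sum_xq_x\exp\{\kappa\,\II_\alpha(A;B|C)_{\rho^x}\}.
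\end{equation}
Here $\kappa=\frac{\alpha-1}{2\alpha-1}$ for $I_\alpha$ and $\kappa=\frac{\alpha-1}{\alpha}$ for $\wt I_\alpha$. For $I_{1/2}$, the right side means the minimum over $x$.
\item \emph{Additivity.} $\II_\alpha(A_1A_2;B_1B_2|C_1C_2)_{\rho\otimes\sigma}=\II_\alpha(A_1;B_1|C_1)_\rho+\II_\alpha(A_2;B_2|C_2)_\sigma$.
\item \emph{Markov states.} If $I(A;B|C)=0$, then $\II_\alpha(A;B|C)=0$. The converse holds when $\alpha$ is in the interior of its range.
\end{enumerate}
\end{theorem}

Our ranges of orders are narrower than those for which \cite{BSW} proves data processing on one system. The lower endpoints $1/2$ and $2/3$ are the same as in Burri's additivity theorems \cite{Burri} for the quantities in \eqref{eq:trivial}. Unlike \cite{RAW,GBT}, we do not establish monotonicity in $\alpha$.

Section~\ref{sec:notation} collects the known results that we use. Section~\ref{sec:norm} studies $N_\gamma$ and proves the key inequality, Lemma~\ref{lem:transfer}. Section~\ref{sec:cmi} proves Theorem~\ref{thm:main}, with two longer arguments deferred to the appendices. Section~\ref{sec:sq} derives a R\'enyi squashed entanglement. Section~\ref{sec:closed} gives a closed-form modification of \eqref{eq:BSW} that also obeys data processing on both systems, for positive definite states and the same orders.

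Several ideas come from earlier work. Complex interpolation was applied to R\'enyi data processing by Beigi \cite{Beigi} and to chain rules by Dupuis \cite{Dupuis}. The idea of defining a R\'enyi conditional mutual information by an interpolated norm is due to \cite{GBT}, with different norms on a different space. Bug\'ar and Vrana \cite{BV} combined R\'enyi entanglement entropies of crossing cuts by means of operator geometric means. The trace-norm estimate in Lemma~\ref{lem:transfer} is related to the operator inequality of Lin, Kim, and Hsieh \cite{LKH}.

\section{Notation and definitions}\label{sec:notation}

\textbf{States and norms.} All Hilbert spaces are finite-dimensional, $d_A$ is the dimension of $A$, and logarithms are natural. Identity operators are often implicit. Powers and logarithms of positive semi-definite operators are taken on their supports. For a vector $\varphi$, we write $\varphi_X$ for the marginal of $|\varphi\rangle\langle\varphi|$ on $X$. Optimizations are over positive definite states unless we say otherwise.

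The Schatten norms of an operator are $\|K\|_r$, and $\|K\|\equiv\|K\|_\infty$. For a vector $\varphi$ on $XY$ and $p\in[1,\infty]$, let $\|\varphi\|_{p,X|Y}$ be the $\ell_p$ norm of its Schmidt coefficients. This is the Schatten norm of $\varphi$ viewed as a matrix. For $p=2$ it is the Hilbert space norm $\|\varphi\|_2$, whatever the cut. Its dual norm is $\|\cdot\|_{p',X|Y}$, where $1/p+1/p'=1$. If $K$ acts on one side of the cut, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|K\varphi\|_{p,X|Y}\le\|K\|_r\|\varphi\|_2\qquad\text{for }\ \tfrac1p=\tfrac12+\tfrac1r .
\end{equation}

\textbf{Relative entropies.} The Petz \cite{Petz} and sandwiched \cite{MDSFT,WWY} R\'enyi relative entropies are
\begin{equation}
D_\alpha(\rho\|\sigma)\equiv\frac{\log\Tr\{\rho^\alpha\sigma^{1-\alpha}\}}{\alpha-1},\qquad
\wt D_\alpha(\rho\|\sigma)\equiv\frac{\log\Tr\{(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}})^\alpha\}}{\alpha-1},
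\end{equation}
with the orders $1$ and $\infty$ defined by limits. For $\beta\in[1/2,\infty]$, put
\begin{equation}
\wt H^\downarrow_\beta(A|C)\equiv-\wt D_\beta(\rho_{AC}\|1_A\otimes\rho_C),\qquad
\wt H^\uparrow_\beta(A|C)\equiv\sup_{\omega_C}\big[-\wt D_\beta(\rho_{AC}\|1_A\otimes\omega_C)\big].
\end{equation}
Both are at most $\log d_A$ and tend to $H(A|C)$ as $\beta\to1$. For a pure state on $ABCD$ and $1/\beta+1/\beta'=2$, one has $\wt H^\uparrow_\beta(A|D)=-\wt H^\uparrow_{\beta'}(A|BC)$. See \cite[Chapter~5]{Tom}. We also use the Lieb--Ando theorem \cite{Lieb,Ando}: the map $(S,T)\mapsto S^a\otimes T^b$ is jointly operator concave for $a,b\ge0$ with $a+b\le1$.

\medskip
\textbf{Complex interpolation.} Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be norms on a finite-dimensional complex vector space. An \emph{analytic family} is a bounded continuous function on the strip $0\le\re z\le1$ that is holomorphic in the interior. For $0\le\theta\le1$, the interpolated norm is
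\begin{equation}
\|v\|_{[\theta]}\equiv\inf\Big\{\max_{j\in\{0,1\}}\sup_{y\in\mathbb R}\|F(j+iy)\|_{(j)}\ :\ F\text{ an analytic family},\ F(\theta)=v\Big\}.
\end{equation}
We need five standard facts.
\begin{itemize}
\item[(F1)] Let $T$ be an analytic family of linear maps between two such spaces. If $T(j+iy)$ is a contraction between the norms labelled $j$, for $j=0,1$ and all $y$, then $T(\theta)$ is a contraction between the interpolated norms. This is immediate from the definition.
\item[(F2)] With the probability measure $d\lambda(y)=dy/\cosh(\pi y)$, every analytic family satisfies \cite[Section~4.3]{BL}
\begin{equation}
\log\|F(1/2)\|_{[1/2]}\le\frac12\sum_{j=0}^1\int\log\|F(j+iy)\|_{(j)}\,d\lambda(y).
\end{equation}
\item[(F3)] The dual of the interpolated norm is the interpolation of the dual norms \cite[Section~4.5]{BL}.
\item[(F4)] Interpolating between the Schatten $2$-norm ($j=0$) and $1$-norm ($j=1$) gives exactly the Schatten $p$-norm with $1/p=(1+\theta)/2$ \cite{PX}.
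\item[(F5)] If one endpoint norm is uniformly convex, so is $\|\cdot\|_{[\theta]}$ for $0<\theta<1$ \cite{CR}. The Schatten $p$-norms are uniformly convex for $1<p<\infty$ \cite{PX}.
\end{itemize}

\section{An interpolated norm on four-party vectors}\label{sec:norm}

From now on, $\gamma\in[-1/2,1/2]$ and $1/p=1/2+\gamma$. Changing the sign of $\gamma$ replaces $p$ by $p'$.

\begin{definition}
For vectors on $ABCD$, let $N_\gamma$ be the interpolated norm at $\theta=1/2$ with endpoints
\begin{equation}
\|\cdot\|_{(0)}=\|\cdot\|_{p,AC|BD},\qquad\|\cdot\|_{(1)}=\|\cdot\|_{p,AD|BC}.
\end{equation}
We write $N_\gamma^{A,B,C,D}$ when the grouping into four systems needs to be shown.
\end{definition}

\subsection{Basic properties}

\begin{lemma}\label{lem:norm}
The norms $N_\gamma$ have the following properties.
\begin{enumerate}
\item[(a)] $N_\gamma$ and $N_{-\gamma}$ are dual with respect to the inner product.
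\item[(b)] $N_\gamma$ is unchanged by exchanging $A$ with $B$, or $C$ with $D$.
\item[(c)] If $K$ maps one of the four systems into a new system, then $N_\gamma(K\varphi)\le\|K\|N_\gamma(\varphi)$. In particular, local isometries preserve $N_\gamma$.
\item[(d)] $N_\gamma(\varphi^1\otimes\varphi^2)=N_\gamma(\varphi^1)N_\gamma(\varphi^2)$.
\item[(e)] Let $\varphi=\sum_x\varphi^x\otimes|x\rangle|x\rangle$, where the two labels belong to $C$ and $D$, or to $A$ and $B$. Then $N_\gamma(\varphi)$ is the $\ell_p$ norm of the sequence $(N_\gamma(\varphi^x))_x$.
\item[(f)] $N_\gamma\le d_{ABCD}^{|\gamma-\gamma'|}N_{\gamma'}$, and $N_0=\|\cdot\|_2$.
\item[(g)] If $|\gamma|<1/2$, every nonzero vector has a unique norming functional, and $N_\gamma$ is differentiable there.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is (F3). Each exchange in (b) swaps the two cuts, which is undone by replacing $F(z)$ with $F(1-z)$. Parts (c) and (f) hold for both endpoint norms, so they follow from (F1).

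For ``$\le$'' in (d), take the tensor product of nearly optimal families and use multiplicativity of the Schatten norms. For ``$\le$'' in (e), take $\sum_xF^x(z)\otimes|x\rangle|x\rangle$ with each $F^x$ nearly optimal. The two labels lie on opposite sides of both cuts, so both matrices are block diagonal and the norms of the blocks add in $\ell_p$.

For the reverse inequalities, use (a) to choose $\eta^x$ with $N_{-\gamma}(\eta^x)=1$ and $\langle\eta^x|\varphi^x\rangle=N_\gamma(\varphi^x)$. By what we just proved, $\eta^1\otimes\eta^2$ has $N_{-\gamma}$-norm at most one. So does $\sum_xc_x\eta^x\otimes|x\rangle|x\rangle$ whenever $\|c\|_{p'}=1$. Pairing with these vectors gives ``$\ge$''.

Finally, $N_{-\gamma}$ is strictly convex by (F5) when $|\gamma|<1/2$. Thus $N_\gamma$ has a unique subgradient at each nonzero vector, which proves (g).
\end{proof}

\subsection{Moving a subsystem}

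Discarding a part $M$ of the first system moves it into the purifying system. This changes the cut $AC|BD$ and leaves the cut $AD|BC$ as it was. We can therefore compensate for the move on one boundary of the strip while acting unitarily on the other.

\begin{lemma}\label{lem:transfer}
Let $\varphi\ne0$ be a vector on $AMBCD$, let $\mu_{DM}$ be positive definite, and put $\mu_D=\Tr_M\mu_{DM}$. For $0<|\gamma|\le1/2$,
\begin{equation}\label{eq:transfer}
\frac1\gamma\log N_\gamma^{A,B,C,DM}\big(\mu_{DM}^{\gamma/2}\varphi\big)\le\frac1\gamma\log N_\gamma^{AM,B,C,D}\big(\mu_D^{\gamma/2}\varphi\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma>0$ and $K(w)\equiv\mu_{DM}^{w/2}\mu_D^{-w/2}$. We first show that every vector $\xi$ satisfies
\begin{equation}\label{eq:onecut}
\|K(2\gamma)\xi\|_{p,AC|BDM}\le\|\xi\|_{p,AMC|BD}.
\end{equation}
For $\re w=0$, the operator $K(w)$ is unitary and preserves the $2$-norm. For $\re w=1$,
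\begin{equation}\label{eq:ptrace}
\Tr_M\{K(w)^\dagger K(w)\}=\mu_D^{-\bar w/2}\mu_D\,\mu_D^{-w/2}=1_D .
\end{equation}
Take unit vectors $u$ on $AMC$ and $v$ on $BD$, and define $L:M\to BDM$ by $Lm=K(w)(m\otimes v)$. Then $\|L\|_2=1$ by \eqref{eq:ptrace}, so \eqref{eq:holder} gives
\begin{equation}
\|K(w)(u\otimes v)\|_{1,AC|BDM}=\|(1_{AC}\otimes L)u\|_{1,AC|BDM}\le1 .
\end{equation}
The unit ball of $\|\cdot\|_{1,AMC|BD}$ is the convex hull of the vectors $u\otimes v$. Hence $K(w)$ is a contraction between the two $1$-norms. Facts (F1) and (F4) at $\theta=2\gamma\le1$ now give \eqref{eq:onecut}.

Next consider the analytic family
\begin{equation}
T(z)\equiv\mu_{DM}^{\gamma(1-z)}\mu_D^{-\gamma(1-z)} .
\end{equation}
On the left boundary, $T(iy)=\mu_{DM}^{-i\gamma y}K(2\gamma)\mu_D^{i\gamma y}$. The right factor is a local unitary for the cut $AMC|BD$, and the left factor is a local unitary for $AC|BDM$. By \eqref{eq:onecut}, $T(iy)$ is a contraction between the $p$-norms for these cuts. On the right boundary, both groupings use the same cut $AMD|BC$, and $T(1+iy)$ is a unitary on $DM$. By (F1),
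\begin{equation}
T(1/2)=\mu_{DM}^{\gamma/2}\mu_D^{-\gamma/2}\quad\text{is a contraction from } N_\gamma^{AM,B,C,D}\text{ to }N_\gamma^{A,B,C,DM}.
\end{equation}
Applying it to $\mu_D^{\gamma/2}\varphi$ proves \eqref{eq:transfer} for $\gamma>0$.

By Lemma~\ref{lem:norm}(a), the adjoint $\mu_D^{-\gamma/2}\mu_{DM}^{\gamma/2}$ is a contraction from $N_{-\gamma}^{A,B,C,DM}$ to $N_{-\gamma}^{AM,B,C,D}$. Applying it to $\mu_{DM}^{-\gamma/2}\varphi$ gives
\begin{equation}
N_{-\gamma}^{AM,B,C,D}\big(\mu_D^{-\gamma/2}\varphi\big)\le N_{-\gamma}^{A,B,C,DM}\big(\mu_{DM}^{-\gamma/2}\varphi\big).
\end{equation}
Taking logarithms and dividing by $-\gamma$ proves \eqref{eq:transfer} for the negative parameter.
\end{proof}

\section{Petz and sandwiched R\'enyi conditional mutual informations}\label{sec:cmi}

This section proves Theorem~\ref{thm:main}. Apart from continuity, its statements are known at $\alpha=1$, so we take $\gamma\neq0$. Indexing by $\gamma$ lets us treat the two families together.

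\begin{definition}
For a unit vector $\psi$ on $ABCD$ and $0<|\gamma|\le1/2$, let
\begin{gather}
\Lambda_\gamma(\psi;\omega,\mu)\equiv\frac2\gamma\log N_\gamma\big(\omega_C^{\gamma/2}\mu_D^{\gamma/2}\psi\big),\\
J_\gamma(\psi)\equiv\Lambda_\gamma(\psi;\psi_C,\psi_D),\qquad
\wt J_\gamma(\psi)\equiv\sup_{\omega,\mu}\Lambda_\gamma(\psi;\omega,\mu).
\end{gather}
If $\psi$ purifies $\rho_{ABC}$, then $I_\alpha(A;B|C)_\rho=J_{\alpha-1}(\psi)$ and $\wt I_\alpha(A;B|C)_\rho=\wt J_{(\alpha-1)/\alpha}(\psi)$, as in \eqref{eq:def1} and \eqref{eq:def2}.
\end{definition}

The optimization in $\wt J_\gamma$ is a concave problem, as the next lemma shows.

\begin{lemma}\label{lem:concave}
Let $f(\omega,\mu)\equiv\exp\{\gamma\Lambda_\gamma(\psi;\omega,\mu)\}$. Then $f/\gamma$ is jointly concave on pairs of positive definite operators.
\end{lemma}

\begin{proof}
The analytic families with $F(1/2)=\omega^{\gamma/2}\mu^{\gamma/2}\psi$ are exactly those of the form
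\begin{equation}\label{eq:gauge}
F(z)=\omega^{\gamma(1-z)}\mu^{\gamma z}G(z),
\end{equation}
where $G$ is an analytic family with $G(1/2)=\psi$. Imaginary powers of $\omega$ and $\mu$ are local unitaries for both cuts. Hence
\begin{equation}\label{eq:integral}
f(\omega,\mu)=\inf_G\frac12\int\Big(\|\omega^\gamma G(iy)\|_{p,AC|BD}^2+\|\mu^\gamma G(1+iy)\|_{p,AD|BC}^2\Big)\,d\lambda(y).
\end{equation}
Here ``$\ge$'' follows from the definition of $N_\gamma$, and ``$\le$'' from (F2) and Jensen's inequality. View $G(iy)$ as a matrix $R$ with rows indexed by $AC$. The first term is then $\|R^\dagger\omega^{2\gamma}R\|_{p/2}$, and the second term has the same form.

If $\gamma>0$, then $\omega^{2\gamma}$ is operator concave. Since $p/2<1$, the function $\|\cdot\|_{p/2}$ is concave and monotone on positive semi-definite matrices. So $f$ is an infimum of concave functions.

If $\gamma<0$, then $R^\dagger\omega^{2\gamma}R$ is jointly operator convex in $(R,\omega)$. Indeed, $R^\dagger S^{-1}R$ is jointly convex and decreasing in $S$, and $S=\omega^{2|\gamma|}$ is operator concave. Since $p/2>1$, the integral in \eqref{eq:integral} is jointly convex in $(G,\omega,\mu)$. Its infimum over the affine space of families $G$ is therefore convex in $(\omega,\mu)$.
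\end{proof}

Suppose that a finite group of unitaries $U_C\otimes V_D$ fixes $\psi$. Then $f(U\omega U^\dagger,V\mu V^\dagger)=f(\omega,\mu)$ by Lemma~\ref{lem:norm}(c). Since $\Lambda_\gamma$ is an increasing function of $f/\gamma$, Lemma~\ref{lem:concave} lets us restrict the supremum in $\wt J_\gamma$ to invariant $\omega$ and $\mu$. We refer to this as \emph{averaging}.

\subsection{Duality and symmetry}

\begin{proposition}\label{prop:inv}
The quantities $J_\gamma$ and $\wt J_\gamma$ are invariant under local isometries, under the exchange of $A$ with $B$, and under the exchange of $C$ with $D$. Also, $J_\gamma\le\wt J_\gamma$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:norm}(b) and (c) give all of the invariances except that of $\wt J_\gamma$ under isometries on $C$ and $D$. For that, let $P$ project onto the support of $\psi_C$. Averaging over $\{1,2P-1\}$ lets us take $\omega$ block diagonal, and then only $P\omega P$ enters $\Lambda_\gamma$. Multiplying this block by $c>0$ adds $\log c$ to $\Lambda_\gamma$. So the supremum equals the supremum over positive definite states on the support of $\psi_C$. The same holds for $D$. This proves the invariance and shows that $(\psi_C,\psi_D)$ is an admissible choice.
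\end{proof}

Thus the definitions do not depend on the purification, and part~1 of Theorem~\ref{thm:main} holds. We may also assume that $\psi_C$ and $\psi_D$ are invertible whenever this is convenient.

\subsection{Limit as $\alpha\to1$}

\begin{proposition}\label{prop:bounds}
Let $0<t\le1/2$, $\beta=1/(1+2t)$, and $\beta'=1/(1-2t)$. Then
\begin{align}
\wt H^\downarrow_{\beta'}(A|C)+\wt H^\downarrow_{\beta'}(A|D)&\le J_{-t}\le J_t\le\wt H^\downarrow_\beta(A|C)+\wt H^\downarrow_\beta(A|D),\label{eq:chain1}\\
\wt H^\uparrow_{\beta'}(A|C)-\wt H^\uparrow_{\beta}(A|BC)&\le\wt J_{-t}\le\wt J_t\le\wt H^\uparrow_\beta(A|C)-\wt H^\uparrow_{\beta'}(A|BC).\label{eq:chain2}
\end{align}
\end{proposition}

\begin{proof}
From the definition of the sandwiched relative entropy,
\begin{equation}
\frac1\gamma\log\|\omega^\gamma\psi\|_{p,AC|BD}=-\wt D_{p/2}(\psi_{AC}\|1_A\otimes\omega),\qquad\frac p2=\frac1{1+2\gamma}.
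\end{equation}
Apply (F2) to \eqref{eq:gauge} with $G\equiv\psi$. For $\gamma>0$ this gives
\begin{equation}
\Lambda_\gamma(\psi;\omega,\mu)\le-\wt D_{p/2}(\psi_{AC}\|1_A\otimes\omega)-\wt D_{p/2}(\psi_{AD}\|1_A\otimes\mu),
\end{equation}
and for $\gamma<0$ it gives the reverse inequality. Next, Lemma~\ref{lem:norm}(a) yields
\begin{equation}
1=\langle\psi|\psi\rangle\le N_t\big(\omega^{t/2}\mu^{t/2}\psi\big)\,N_{-t}\big(\omega^{-t/2}\mu^{-t/2}\psi\big),
\end{equation}
which says that $\Lambda_{-t}\le\Lambda_t$. Choosing the marginals for $\omega$ and $\mu$ proves \eqref{eq:chain1}. Taking suprema and using the duality of $\wt H^\uparrow$ proves \eqref{eq:chain2}.
\end{proof}

\begin{corollary}\label{cor:limit}
Part~2 of Theorem~\ref{thm:main} and the upper bound in part~4 hold.
\end{corollary}

\begin{proof}
As $t\to0$, all outer terms in \eqref{eq:chain1} and \eqref{eq:chain2} tend to $H(A|C)+H(A|D)=I(A;B|C)$. The upper terms are at most $2\log d_A$, and symmetry gives the bound $2\log d_B$.

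It remains to check continuity away from $\gamma=0$. By Lemma~\ref{lem:norm}(f), $N_\gamma(\varphi)$ is jointly continuous in $\gamma$ and $\varphi$. This settles $J_\gamma$. For $\wt J_\gamma$ with $\gamma>0$, the function $f$ extends continuously to the compact set of all pairs of states, so its maximum is continuous in $\gamma$. For $-1/2\le\gamma\le-\delta<0$, take $\psi_C$ and $\psi_D$ invertible and note that
\begin{equation}
\|\omega^{\gamma/2}\mu^{\gamma/2}\psi\|_2^2\ge\max\big\{\Tr\{\psi_C\omega^{-\delta}\},\ \Tr\{\psi_D\mu^{-\delta}\}\big\}.
\end{equation}
By Lemma~\ref{lem:norm}(f), the infimum of $f$ can then be restricted to one compact set of positive definite pairs for all these $\gamma$. It is therefore continuous as well.
\end{proof}

\subsection{Monotonicity under local quantum operations on both systems}

\begin{proposition}\label{prop:dpi}
Part~3 of Theorem~\ref{thm:main} and the lower bound in part~4 hold.
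\end{proposition}

\begin{proof}
Let $\psi$ be a unit vector on $AMBCD$. We claim that
\begin{equation}\label{eq:discard}
\II_\alpha(A;B|C)\le\II_\alpha(AM;B|C).
\end{equation}
The purifying system is $DM$ on the left and $D$ on the right. For the sandwiched family, apply Lemma~\ref{lem:transfer} to $\varphi=\omega_C^{\gamma/2}\psi$ and take the supremum over $\omega_C$ and $\mu_{DM}$. For the Petz family, apply it to $\varphi=\psi_C^{\gamma/2}\psi$ and $\mu_{DM}=\psi_{DM}+\varepsilon1$. This $\varphi$ lies in the supports of $\psi_{DM}$ and $\psi_D$. As $\varepsilon\to0$, we therefore have $\mu_{DM}^{\gamma/2}\varphi\to\psi_{DM}^{\gamma/2}\varphi$ and $\mu_D^{\gamma/2}\varphi\to\psi_D^{\gamma/2}\varphi$. This proves \eqref{eq:discard}.

Every channel is an isometry followed by a partial trace. So \eqref{eq:discard} and Proposition~\ref{prop:inv} give data processing on $A$, and exchanging $A$ with $B$ gives it on $B$. By duality and \eqref{eq:discard},
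\begin{equation}
\II_\alpha(A;B|CM)=\II_\alpha(A;B|D)\le\II_\alpha(AM;B|D)=\II_\alpha(AM;B|C).
\end{equation}

For non-negativity, discard $A$ and $B$ entirely. Both cuts become $C|D$, so $N_\gamma=\|\cdot\|_{p,C|D}$. If $r_i$ are the nonzero eigenvalues of $\psi_C$, then $\psi_C^{\gamma/2}\psi_D^{\gamma/2}\psi$ has Schmidt coefficients $r_i^{1/p}$ and hence norm one. Thus $J_\gamma=0$ after discarding, and data processing gives $\wt J_\gamma\ge J_\gamma\ge0$ in general.
\end{proof}

\subsection{Trivial and classical conditioning systems}

When $C$ is trivial, the interpolated norm has a simple variational form, which we prove in Appendix~\ref{app:trivial}.

\begin{lemma}\label{lem:trivial}
If $C$ is one-dimensional, $\varphi\neq0$, and $0<|\gamma|\le1/2$, then
\begin{equation}
\frac2\gamma\log N_\gamma(\varphi)=\inf_{\sigma_A,\tau_B}\frac1\gamma\log\langle\varphi|\sigma_A^{-\gamma}\otimes\tau_B^{-\gamma}|\varphi\rangle .
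\end{equation}
\end{lemma}

\begin{proposition}
Parts~5 and~6 of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
Let $C$ be trivial. The vector $\psi_D^{\gamma/2}\psi$ has marginal $\rho_{AB}^{1+\gamma}$ on $AB$, so Lemma~\ref{lem:trivial} gives the first formula in \eqref{eq:trivial}. It also gives
\begin{equation}
\wt J_\gamma=\sup_\mu\inf_{\sigma,\tau}\frac1\gamma\log g,\qquad g\equiv\langle\psi|\sigma_A^{-\gamma}\otimes\tau_B^{-\gamma}\otimes\mu_D^\gamma|\psi\rangle .
\end{equation}
The function $g/\gamma$ is concave in $\mu$. It is jointly convex in $(\sigma,\tau)$, because $\sigma^{|\gamma|}\otimes\tau^{|\gamma|}$ is operator concave by the Lieb--Ando theorem, and its inverse is then operator convex. The variables with a positive exponent may be allowed to range over the compact set of all states. By continuity and convexity, this changes the value of neither order of optimization. Sion's theorem \cite{Sion} then lets us exchange the supremum and the infimum.

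Let $S=(\sigma\otimes\tau)^{-\gamma}$ and $\alpha=1/(1-\gamma)$. The marginal of $S^{1/2}\psi$ on $D$ has the same nonzero spectrum as $S^{1/2}\rho_{AB}S^{1/2}$. H\"older's inequality and its reverse (see \cite[Lemma~12]{MDSFT}) give
\begin{equation}
\sup_\mu\frac1\gamma\log g=\frac1\gamma\log\|S^{1/2}\rho_{AB}S^{1/2}\|_\alpha=\wt D_\alpha(\rho_{AB}\|\sigma\otimes\tau).
\end{equation}
This proves part~5.

For part~6, use the purification $\psi=\sum_x\sqrt{q_x}\,\psi^x\otimes|x\rangle_X|x\rangle_{X'}$, with $X'$ joined to $D$. By Lemma~\ref{lem:norm}(e),
\begin{equation}
e^{\gamma J_\gamma(\psi)/2}=\Big\|\big(q_x^{1/p}e^{\gamma J_\gamma(\psi^x)/2}\big)_x\Big\|_p .
\end{equation}
This is \eqref{eq:flag} with $\kappa=\gamma p/2=(\alpha-1)/(2\alpha-1)$, and it gives the minimum when $p=\infty$.

For $\wt J_\gamma$, average over the powers of $Z_X\otimes Z_{X'}^\dagger$, where $Z$ is the diagonal clock unitary. This lets us take $\omega=\bigoplus_xu_x\omega^x$ and $\mu=\bigoplus_xv_x\mu^x$, with probability vectors $u,v$ and states $\omega^x,\mu^x$. Then
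\begin{equation}
\Lambda_\gamma(\psi;\omega,\mu)=\frac2\gamma\log\Big\|\big((u_xv_x)^{\gamma/2}a_x\big)_x\Big\|_p,\qquad a_x\equiv\sqrt{q_x}\,e^{\gamma\Lambda_\gamma(\psi^x;\omega^x,\mu^x)/2}.
\end{equation}
Since $\sum_x\sqrt{u_xv_x}\le1$, H\"older's inequality shows that the norm is at most $\|a\|_2$ for $\gamma>0$ and at least $\|a\|_2$ for $\gamma<0$. Equality holds for $u_x=v_x=a_x^2/\|a\|_2^2$. The supremum over $u,v$ is thus $\gamma^{-1}\log\sum_xa_x^2$. Optimizing each $\omega^x$ and $\mu^x$ gives \eqref{eq:flag} with $\kappa=\gamma$.
\end{proof}

\subsection{Additivity}

\begin{proposition}\label{prop:add}
Part~7 of Theorem~\ref{thm:main} holds.
\end{proposition}

For $J_\gamma$, this is Lemma~\ref{lem:norm}(d). Choosing product states $\omega$ and $\mu$ shows that $\wt J_\gamma$ is superadditive. The reverse inequality is proved in Appendix~\ref{app:add}.

\subsection{Quantum Markov states}

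\begin{proposition}
Part~8 of Theorem~\ref{thm:main} holds.
\end{proposition}

\begin{proof}
Suppose that $I(A;B|C)=0$. By \cite{HJPW}, up to an isometry on $C$ the state is
\begin{equation}
\sum_xq_x\,\rho^x_{AC_L}\otimes\rho^x_{BC_R}\otimes|x\rangle\langle x| .
\end{equation}
Parts~1, 3, 4, and~5 give $0\le\II_\alpha(A;B|C_LC_R)\le\II_\alpha(AC_L;BC_R)=0$ for each term, where the last quantity has a trivial conditioning system. Part~6 then gives $\II_\alpha(A;B|C)=0$.

Conversely, suppose that one of $J_{\pm t}$, $\wt J_{\pm t}$ vanishes, where $0<t<1/2$. The smallest of these four non-negative numbers is $J_{-t}$, so $J_{-t}=0$. Take $\psi_C$ and $\psi_D$ invertible. For a state $\sigma_{AC}$ of any rank and $s\in\mathbb R$, define the entire function
\begin{equation}
W_{\sigma,s}(w)\equiv\sigma_{AC}^{w}\,\psi_C^{-w}\,\psi_D^{-w}\,\psi_{BC}^{w+is}\,\psi .
\end{equation}
Its norm is at most one for $\re w=0$. For $\re w=1/2$, the marginal of $\psi_D^{-w}\psi$ on $ABC$ is a projection, so
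\begin{equation}
\|W_{\sigma,s}(w)\|_2^2\le\Tr_{ABC}\big\{\sigma_{AC}\,\psi_C^{-w}\psi_{BC}\,\psi_C^{-\bar w}\big\}=1 .
\end{equation}
By the three-lines theorem, $\|W_{\sigma,s}(w)\|_2\le1$ for $0\le\re w\le1/2$.

Let $1/q=1/2-t$, and consider the analytic family
\begin{equation}
F(z)\equiv\psi_C^{-t(1-z)}\psi_D^{-t(1-z)}\psi_{BC}^{t(1-2z)}\psi .
\end{equation}
We have $N_{-t}(F(1/2))=1$ because $J_{-t}=0$. Across $AD|BC$, the Schmidt coefficients of $F(1+iy)$ are the eigenvalues of $\psi_{BC}^{1/q}$, so their $\ell_q$ norm is one. On the other boundary, H\"older's inequality gives
\begin{equation}
\|F(iy)\|_{q,AC|BD}=\big\|\psi_C^{-t}\psi_D^{-t}\psi_{BC}^{t-2ity}\psi\big\|_{q,AC|BD}=\max_\sigma\|W_{\sigma,-2ty}(t)\|_2\le1 .
\end{equation}
Fact (F2) and continuity force equality for every $y$. Taking $y=0$, we find a state $\sigma$ for which $W\equiv W_{\sigma,0}$ has $\|W(t)\|_2=1$.

The function $w\mapsto\langle W(t)|W(w)\rangle$ attains its maximum modulus at the interior point $t$ of the strip $0\le\re w\le1/2$. It is therefore identically one, and since $\|W(w)\|_2\le1$ there, $W$ is constant. Now $W(0)$ is the projection of $\psi$ onto the support of $\sigma$, and it has norm one. So the support of $\sigma$ contains that of $\psi_{AC}$, and
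\begin{equation}
0=\langle\psi|W'(0)\rangle=\Tr\{\psi_{AC}\log\sigma\}+H(C)+H(D)-H(BC)=-D_1(\psi_{AC}\|\sigma)-I(A;B|C).
\end{equation}
Both $D_1(\psi_{AC}\|\sigma)$ and $I(A;B|C)$ are non-negative, so $I(A;B|C)=0$.
\end{proof}

\section{R\'enyi squashed entanglement}\label{sec:sq}

A R\'enyi squashed entanglement was one of the intended applications of \cite{BSW}. The version studied in \cite{SBW} was shown to be monotone under local operations and classical communication (LOCC) on the assumption that data processing holds on both systems. With Theorem~\ref{thm:main}, no such assumption is needed. For either family and any order in its range, define
\begin{equation}
E_\alpha(\rho_{AB})\equiv\frac12\inf\{\II_\alpha(A;B|C)_\rho:\ \rho_{ABC}\text{ is a finite-dimensional extension of }\rho_{AB}\}.
\end{equation}
A private state with $K$ key values \cite{HHHO} has the form $K^{-1}\sum_{k,l}|kk\rangle\langle ll|\otimes U_k\theta U_l^\dagger$. Here $\theta$ is a state on shield systems shared by the two parties, and the $U_k$ are unitaries on those systems.

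\begin{corollary}
$E_\alpha$ does not increase under LOCC channels with finitely many rounds and outcomes. It is subadditive, vanishes on separable states, and is at least $\log K$ on private states with $K$ key values. It equals $\log K$ on a maximally entangled state of Schmidt rank $K$.
\end{corollary}

\begin{proof}
Take an extension $\rho_{ABC}$. Suppose that one party applies an instrument and records the outcome twice. By part~3 of Theorem~\ref{thm:main}, neither this step nor moving one record into $C$ increases $\II_\alpha$. Giving the other party a copy of the outcome is an isometry in each branch, so it leaves \eqref{eq:flag} unchanged. The result is an extension of the output state. Such steps and local channels generate the stated class of protocols.

Subadditivity follows from part~7. Separable states have Markov extensions, so part~8 applies to them.

Every purification of an extension of a private state has the form $\psi=K^{-1/2}\sum_k|kk\rangle\otimes U_k\xi$. Each $U_k\xi$ has marginals $\psi_C$ and $\psi_D$. Lemma~\ref{lem:norm}(e) therefore gives
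\begin{equation}
e^{\gamma J_\gamma(\psi)/2}=K^{-1/2}\Big\|\big(e^{\gamma J_\gamma(U_k\xi)/2}\big)_k\Big\|_p .
\end{equation}
Since $J_\gamma(U_k\xi)\ge0$, we get $\wt J_\gamma(\psi)\ge J_\gamma(\psi)\ge2\log K$ for either sign of $\gamma$. For a maximally entangled state, part~4 gives the matching upper bound.
\end{proof}

\section{A closed-form variant}\label{sec:closed}

The norm $N_\gamma$ is defined by an optimization. Data processing on both systems can also be achieved by an explicit formula, for which we claim neither duality nor vanishing on all Markov states.

The geometric mean of positive definite operators is $S\#T\equiv S^{1/2}(S^{-1/2}TS^{-1/2})^{1/2}S^{1/2}$. It is symmetric, monotone, and jointly concave \cite{Ando}, and it factorizes over tensor products. For positive definite states $\rho_{ABC}$, $\tau_{AC}$, $\theta_{BC}$, $\omega_C$ and $0<s\le1/2$, put
\begin{equation}
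G_s\equiv\omega_C^{-s/2}\big(\tau_{AC}^{2s}\,\#\,\theta_{BC}^{2s}\big)\,\omega_C^{-s/2},
\end{equation}
and define
\begin{equation}
\Delta_\alpha^\#\equiv D_\alpha\big(\rho\|G_s^{1/s}\big)\ \text{ with }s=|\alpha-1|,\qquad
\wt\Delta_\alpha^\#\equiv\wt D_\alpha\big(\rho\|G_s^{1/s}\big)\ \text{ with }s=\frac{|\alpha-1|}{\alpha}.
\end{equation}
If $\tau$, $\theta$, and $\omega$ commute, these are the core quantities $\Delta_\alpha$ and $\wt\Delta_\alpha$ of \cite{BSW}. Below, the output space of a channel is taken to be the support of the image of the identity, so that positive definiteness is preserved.

\begin{theorem}
Let the four states be positive definite. Let $\alpha\ne1$ lie in $[1/2,3/2]$ for $\Delta^\#_\alpha$ and in $[2/3,2]$ for $\wt\Delta^\#_\alpha$. Neither quantity increases when channels on $A$ and on $B$ are applied to $\rho$, $\tau$, and $\theta$. If $\tau$, $\theta$, and $\omega$ are the marginals of $\rho$, both quantities are non-negative and additive, and they tend to $I(A;B|C)_\rho$ as $\alpha\to1$.
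\end{theorem}

\begin{proof}
By the symmetry of $\#$, it suffices to treat channels on $B$. Fix $\tau$ and $\omega$, and let $Q$ be the trace inside the logarithm. We show that $Q$ is jointly concave in $(\rho,\theta)$ for $\alpha<1$ and jointly convex for $\alpha>1$. For positive definite $Z$,
\begin{equation}
Z^{1-s}\otimes\big(\tau^{2s}\#\theta^{2s}\big)=\big(Z\otimes\tau^{2s}\big)\,\#\,\big(Z^{1-2s}\otimes\theta^{2s}\big).
\end{equation}
By the Lieb--Ando theorem and the properties of $\#$, the operator $R(Z,\theta)\equiv(Z^T)^{1-s}\otimes G_s$ is thus jointly concave. Let $|\Gamma\rangle=\sum_i|i\rangle|i\rangle$. In the Petz case,
\begin{equation}
\Tr\{\rho^{1-s}G_s\}=\langle\Gamma|R(\rho,\theta)|\Gamma\rangle,\qquad
\Tr\{\rho^{1+s}G_s^{-1}\}=\langle\Gamma|(\rho^T\otimes1)R(\rho,\theta)^{-1}(\rho^T\otimes1)|\Gamma\rangle .
\end{equation}
The first is concave. The second is convex, because $\langle v|R^{-1}|v\rangle$ is jointly convex in $(v,R)$ and decreasing in $R$.

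In the sandwiched case, Young's inequality gives, for each positive definite $Y$,
\begin{equation}
g_Y(\theta)\equiv\Tr\big\{(Y^{1/2}G_sY^{1/2})^{1/s}\big\}=\frac1s\max_{Z>0}\Big[\Tr\{Z^{1-s}Y^{1/2}G_sY^{1/2}\}-(1-s)\Tr Z\Big].
\end{equation}
The bracket is jointly concave in $(Z,\theta)$, so $g_Y$ is concave. The variational formula of Frank and Lieb \cite[Lemma~4]{FL} reads
\begin{equation}
Q=\begin{cases}\sup_{Y>0}\big[\alpha\Tr\{Y\rho\}-(\alpha-1)g_Y(\theta)\big],&\alpha>1,\\[2pt]
\inf_{Y>0}\big[\alpha\Tr\{Y\rho\}+(1-\alpha)g_{Y^{-1}}(\theta)\big],&\alpha<1,\end{cases}
\end{equation}
which gives the required convexity and concavity.

We finish with Uhlmann's standard argument, as in \cite{BSW}. The value of $Q$ is unchanged by a unitary on $B$. It is also unchanged when $\rho$ and $\theta$ are tensored with the same positive definite state $\eta$, since $G_s$ becomes $G_s\otimes\eta^s$. Twirling a subsystem of $B$ therefore proves monotonicity under partial traces. Every channel is a limit of channels that append a positive definite ancilla, apply a unitary, and take a partial trace. This proves data processing.

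Now take the marginals. Discarding $A$ and $B$ gives $G_s=\rho_C^s$ and the value zero, which proves non-negativity. Additivity holds because $G_s$ factorizes. Finally, $G_s=1+s(\log\rho_{AC}+\log\rho_{BC}-\log\rho_C)+O(s^2)$. Hence $G_s^{1/s}\to\exp\{\log\rho_{AC}+\log\rho_{BC}-\log\rho_C\}$, and the limit follows.
\end{proof}

\section{Discussion}

We have constructed Petz and sandwiched R\'enyi conditional mutual informations, for $\alpha\in[1/2,3/2]$ and $\alpha\in[2/3,2]$ respectively, that have the three properties sought in \cite{BSW} and are also additive. Our results concern new definitions, and they do not decide whether \eqref{eq:BSW} itself is monotone on $A$. We leave three further questions open.

The first is monotonicity in $\alpha$. Proposition~\ref{prop:bounds} gives $I_\alpha\le I_{\alpha'}$ for $\alpha<\alpha'$ with $\alpha+\alpha'=2$, and $\wt I_\alpha\le\wt I_{\alpha'}$ for $\alpha<\alpha'$ with $1/\alpha+1/\alpha'=2$. If full monotonicity is required, one can use $\max_{1\le a\le\alpha}\II_a$ for $\alpha\ge1$ and $\min_{\alpha\le a\le1}\II_a$ for $\alpha\le1$. This envelope inherits parts~1--5 and~8 of Theorem~\ref{thm:main}, where part~5 uses the monotonicity of $D_\alpha$ and $\wt D_\alpha$ in $\alpha$. It is additive on tensor powers of one state, but we do not claim additivity for two different states.

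The second is the range of orders. Each cut receives half of the interpolation weight, so it must carry twice the exponent. This is why Lemma~\ref{lem:transfer} needs $2|\gamma|\le1$. A max-conditional mutual information with the same properties would require a further idea.

The third is an operational meaning. The family of \cite{GBT} describes a strong converse exponent for state redistribution. It would be interesting to know whether the orders above one constructed here bound an error exponent for that task.

\appendix

\section{The interpolated norm for a trivial conditioning system}\label{app:trivial}

We prove Lemma~\ref{lem:trivial}. The two cuts are now $A|BD$ and $AD|B$. Let $\gamma>0$ and
\begin{equation}
n(\varphi)\equiv\inf_{\sigma,\tau}\|\sigma_A^{-\gamma/2}\tau_B^{-\gamma/2}\varphi\|_2 .
\end{equation}
Given $\sigma$ and $\tau$, put $\xi=\sigma^{-\gamma/2}\tau^{-\gamma/2}\varphi$. The family $\sigma^{\gamma(1-z)}\tau^{\gamma z}\xi$ equals $\varphi$ at $z=1/2$. By \eqref{eq:holder} with $r=1/\gamma$, its boundary norms are at most $\|\xi\|_2$. Hence $N_\gamma\le n$.

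For the reverse inequality, restrict $A$ and $B$ to the supports of $\varphi_A$ and $\varphi_B$. This preserves $N_\gamma(\varphi)$ and does not decrease $n(\varphi)$. The objective now diverges as $\sigma$ or $\tau$ becomes singular, so it has a positive definite minimizer $(\sigma,\tau)$. Rescale $\varphi$ so that the corresponding $\xi$ is a unit vector. By the polar decomposition,
\begin{equation}
n(\varphi)=\min_{K,L\text{ invertible}}\|(K_A\otimes L_B)\varphi\|_2\,\|K^{-1}\|_{2/\gamma}\,\|L^{-1}\|_{2/\gamma}.
\end{equation}
Take $K=e^{\varepsilon Y}\sigma^{-\gamma/2}$ with $Y$ Hermitian, and $L=\tau^{-\gamma/2}$. The logarithmic derivative of the objective at $\varepsilon=0$ is $\Tr\{Y\xi_A\}-\Tr\{Y\sigma\}$. It vanishes for all $Y$, so $\xi_A=\sigma$. Likewise $\xi_B=\tau$.

Consider the family $G(z)=\sigma^{-\gamma(1-z)}\tau^{-\gamma z}\xi$. The Schmidt coefficients of $G(iy)$ across $A|BD$ are the eigenvalues of $\sigma^{1/p'}$. Those of $G(1+iy)$ across $AD|B$ are the eigenvalues of $\tau^{1/p'}$. So $N_{-\gamma}(G(1/2))\le1$, and
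\begin{equation}
N_\gamma(\varphi)\ge\langle G(1/2)|\varphi\rangle=\langle\xi|\xi\rangle=1=n(\varphi).
\end{equation}
This proves the lemma for $\gamma>0$.

It follows that the open unit ball of $N_\gamma$ consists of the vectors $\sigma^{\gamma/2}\tau^{\gamma/2}\xi$ with $\|\xi\|_2<1$. By Lemma~\ref{lem:norm}(a), $N_{-\gamma}(\varphi)=\sup_{\sigma,\tau}\|\sigma^{\gamma/2}\tau^{\gamma/2}\varphi\|_2$. This is the lemma for the negative parameter. \qed

\section{Additivity of the sandwiched quantity}\label{app:add}

We complete the proof of Proposition~\ref{prop:add}. We use a familiar method for additivity (compare \cite{Burri,RAW}): we check that a product of optimizers satisfies the first-order conditions of a concave problem. A small penalty keeps the optimizers invertible. By Corollary~\ref{cor:limit}, it suffices to treat $0<|\gamma|<1/2$.

We first compute the gradient of $\Lambda_\gamma$. Let $\varphi=\omega^{\gamma/2}\mu^{\gamma/2}\psi$. By Lemma~\ref{lem:norm}(g), there is a unique vector $\eta$ with
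\begin{equation}\label{eq:norming}
\langle\eta|\varphi\rangle=1,\qquad N_{-\gamma}(\eta)N_\gamma(\varphi)=1,
\end{equation}
and the derivative of $\log N_\gamma$ at $\varphi$ is $\re\langle\eta|\,\cdot\,\rangle$. Put $m\equiv\Tr_{ABD}|\varphi\rangle\langle\eta|$. Lemma~\ref{lem:norm}(a) and (c) give $|\Tr\{Km\}|\le\|K\|$ for all $K$ on $C$. Since $\Tr m=1$, the operator $m$ is a state.

A variation $\delta\omega$ changes $\Lambda_\gamma$, to first order, by $\frac2\gamma\re\Tr\{\delta(\omega^{\gamma/2})\,\omega^{-\gamma/2}m\}$. Work in an eigenbasis of $\omega$, with eigenvalues $w_i$. By the divided-difference formula for the derivative of a matrix function,
\begin{equation}\label{eq:gradient}
(\nabla_\omega\Lambda_\gamma)_{ij}=k(w_i,w_j)\,m_{ij},\qquad
k(u,v)\equiv\frac{(u^{\gamma/2}-v^{\gamma/2})(u^{-\gamma/2}+v^{-\gamma/2})}{\gamma(u-v)}>0,
\end{equation}
with $k(u,u)=1/u$. In particular, $\nabla_\omega\Lambda_\gamma=\omega^{-1}m$ whenever $m$ commutes with $\omega$. The same statements hold for $\mu$.

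Now let $\psi^1$ and $\psi^2$ be two unit vectors, let $d$ bound the dimensions of all their systems, and fix $\varepsilon>0$. For $a=1,2$, choose states $(\omega^a,\mu^a)$ that maximize
\begin{equation}
\Lambda_\gamma(\psi^a;\omega,\mu)+\varepsilon\log\det\omega+\varepsilon\log\det\mu .
\end{equation}
Superscripts $a$, $1$, and $2$ are labels here. A positive definite maximizer exists, because $\Lambda_\gamma$ is bounded above by Proposition~\ref{prop:bounds}. At the maximizer, $\nabla_\omega\Lambda_\gamma+\varepsilon(\omega^a)^{-1}$ is a multiple of the identity. By \eqref{eq:gradient}, the corresponding state $m^a$ is then diagonal in the eigenbasis of $\omega^a$. Taking the trace fixes the multiple, and we obtain
\begin{equation}
m^a=(1+\varepsilon d_{C_a})\,\omega^a-\varepsilon1,\qquad\text{so that}\qquad0\le(\omega^a)^{-1}m^a\le(1+\varepsilon d)1 .
\end{equation}

Consider $\psi=\psi^1\otimes\psi^2$ at the point $\omega=\omega^1\otimes\omega^2$, $\mu=\mu^1\otimes\mu^2$. By Lemma~\ref{lem:norm}(d), the vector $\eta^1\otimes\eta^2$ satisfies \eqref{eq:norming}. Hence $m=m^1\otimes m^2$, which commutes with $\omega$. It follows that $\nabla_\omega\Lambda_\gamma\le(1+\varepsilon d)^21$ and $\Tr\{\omega\nabla_\omega\Lambda_\gamma\}=1$. Every state $\omega'$ on $C_1C_2$ therefore satisfies
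\begin{equation}
\Tr\{(\omega'-\omega)\nabla_\omega\Lambda_\gamma\}\le\delta\equiv(1+\varepsilon d)^2-1 ,
\end{equation}
and the same bound holds for $\mu$.

The concave function $f/\gamma$ of Lemma~\ref{lem:concave} has gradient $f\,\nabla\Lambda_\gamma$. So for all positive definite states $\omega'$ and $\mu'$,
\begin{equation}
\frac{f(\omega',\mu')}{\gamma}\le\frac{f(\omega,\mu)}{\gamma}\,(1+2\gamma\delta).
\end{equation}
For small $\varepsilon$ and either sign of $\gamma$, this gives
\begin{equation}
\wt J_\gamma(\psi)\le\Lambda_\gamma(\psi;\omega,\mu)+\frac1\gamma\log(1+2\gamma\delta)\le\wt J_\gamma(\psi^1)+\wt J_\gamma(\psi^2)+\frac1\gamma\log(1+2\gamma\delta).
\end{equation}
Letting $\varepsilon\to0$ completes the proof. \qed

\end{document}
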